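\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,tcolorbox,hyperref}
\tcbset{colback=white}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LD}{\mathtt{L}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Pool}{\operatorname{Pool}}
\newcommand{\PH}{\mathsf{PoolHedge}}

\title{Nearly Optimal Regret for Private Proper Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every class of Littlestone dimension $d$ has a proper, $(\eps,\delta)$-differentially private online learner with agnostic regret $\tilde O(\sqrt{dT}+dT^{1/3}/\eps)$ against oblivious adversaries. For long horizons $T$ this is the non-private rate, up to a logarithmic factor. Against adaptive adversaries we obtain regret $\tilde O(d\sqrt T/\eps)$, and prove a lower bound for proper learners that matches it up to logarithmic factors for worst-case classes. The previous $\tilde O_d(\sqrt T)$ bound, due to \cite{LWY}, is attained by an improper learner, and its dependence on $d$ is at least exponential in the worst case.
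\end{abstract}

\section{Introduction}

In agnostic online learning \cite{Lit,BPS}, a learner competes with a class $\cH\subset\{0,1\}^{\cX}$ on a stream of $T$ arbitrarily labeled examples. It publishes a classifier $h_t$ in round $t$, and is charged one unit if $h_t$ errs on the example $(x_t,y_t)$ of that round. Its \emph{regret} is the expected amount by which its total charge exceeds that of the best member of $\cH$. The optimal regret is $\Theta(\sqrt{dT})$ for $T\ge d$, where $d=\LD(\cH)$ is the Littlestone dimension \cite{BPS,ABDMNY}.

When each example belongs to a different person, one would like the whole published sequence $h_1,\ldots,h_T$ to be differentially private \cite{DMNS}. Golowich and Livni \cite{GL} showed that Littlestone classes can be learned in this way on \emph{realizable} streams, with a mistake bound that is doubly exponential in $d$. They asked whether the dependence on $d$ can be made polynomial, and whether agnostic streams can be handled.

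These questions have been answered separately. Lyu \cite{Lyu} obtained a polynomial bound for realizable streams; see also \cite{San} for that setting. Li, Wang and Ye \cite{LWY} obtained agnostic regret $\tilde O_d(\sqrt T)$ by privately sanitizing the stream. Their bound depends on the dual Littlestone dimension. An exponential cost is inherent in sanitization, since some classes of dimension $d$ cannot be sanitized from fewer than $2^{\Omega(d)}$ examples \cite{BUV}. Moreover, their $\tilde O_d(\sqrt T)$ learner is not \emph{proper}: it publishes classifiers outside $\cH$. To our knowledge, it has remained open whether a private learner can have regret $\tilde O(\operatorname{poly}(d)\sqrt T)$, and whether a private proper learner can have regret $\tilde O_d(\sqrt T)$.

We answer both questions affirmatively with one algorithm. It grows out of the idea by which Chase and Mehalel \cite{CM} found the optimal mistake bound of non-private proper learners: a class either supports a mixture that nearly agrees with a single classifier at every point, or it splits into few classes of smaller dimension.

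\subsection{Results}

Throughout, $d\ge1$, $T\ge2$, $\eps\in(0,1]$, $\delta\in(0,1/2]$, and $\ell:=\ln(T/\delta)$. All implicit constants are universal.

\begin{tcolorbox}
\begin{theorem}\label{thm:main}
Every class of Littlestone dimension $d$ has $(\eps,\delta)$-private proper online learners with regret
\begin{align*}
&O\left(\sqrt{dT\ell}+\frac{d\,T^{1/3}\ell^{4/3}}{\eps}\right)&&\text{against oblivious adversaries,}\\
&O\left(\frac{d\sqrt T\,\ell^{3/2}}{\eps}\right)&&\text{against adaptive adversaries.}
\end{align*}
Conversely, let $d\ge C\log T$ for a suitable constant $C$, and let $\delta\le\eps/\sqrt T$. Then for some class of dimension $d$, every $(\eps,\delta)$-private proper learner has regret $\Omega(\min\{T,d\sqrt T/\eps\})$ against adaptive adversaries.
\end{theorem}
\end{tcolorbox}

Once $T\ge d^3\ell^5/\eps^6$, the first bound is $O(\sqrt{dT\ell})$. In that range it is within $O(\sqrt\ell)$ of optimal for \emph{every} class, even among learners that are neither private nor proper. The lower bound shows that adaptive adversaries can cost a private proper learner a further factor of about $\sqrt d/\eps$. We do not determine whether improper learners can avoid this factor. As in the earlier work, our learners are not claimed to be computationally efficient.

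Table~\ref{tab:bounds} lists the bounds. The upper bounds are proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Regret & Comments & References\\
\midrule
$\tilde O_d(\sqrt T)$ & improper; not polynomial in $d$ & \cite{LWY}\\
$\tilde O(\sqrt{dT}+dT^{1/3}/\eps)$ & proper; oblivious & Theorem~\ref{thm:upper}\\
$\tilde O(d\sqrt T/\eps)$ & proper; adaptive & Theorem~\ref{thm:upper}\\
$\Omega(\sqrt{dT})$ & every class, even without privacy & \cite{BPS}\\
$\Omega(\min\{T,d\sqrt T/\eps\})$ & some class; proper; adaptive & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{Agnostic regret of private online learners. The first row suppresses the privacy parameters.}
\label{tab:bounds}
\end{table}

\subsection{Comparison with finite classes and with the PAC setting}

Proper learning of a class of size $N$ is an instance of prediction with $N$ experts. There, Asi, Feldman, Koren and Talwar \cite{AFKT} achieve private regret $\tilde O(\sqrt{T\log N}+T^{1/3}\log N/\eps)$ against oblivious adversaries. Exponential weights achieves $\tilde O(\sqrt T\log N/\eps)$ against adaptive ones \cite{DR}. Our upper bounds replace $\log N$ by $O(d\ell)$ in both results. In the other direction, \cite{AFKT} show that adaptive adversaries can force linear regret when $\eps$ is below roughly $1/\sqrt T$. Our hard class is finite, so our lower bound also applies to experts: it gives $\Omega(\min\{T,\sqrt T\log N/\eps\})$ for all $\eps\le1$, once $N$ exceeds a fixed power of $T$.

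For private PAC learning, polynomial bounds in $d$ were first obtained by Ghazi, Golowich, Kumar and Manurangsi \cite{GGKM}. Their tool is irreducibility, which they also combine with a minimax argument to obtain properness. The rank that we use is a variant of that notion. Lyu \cite{Lyu} refined it, and sampled from data-dependent lists of candidates with the exponential mechanism. Moran and Yan \cite{MY} recently reached nearly linear sample complexity, using a mechanism built on a rank for Littlestone classes and on counting bounds. Our construction follows this general pattern. The online agnostic problem additionally requires a distribution that evolves like exponential weights from round to round, on arbitrary labels.

\section{Proof sketches}

\subsection{Upper bounds}

The learner of \cite{CM} runs $\mathsf{Hedge}$ \cite{FS} over $T^{O(d)}$ version spaces. These are cut out by individual examples, so sampling one can expose an example. We instead fix a family $\cF\supset\cH$ of candidate classifiers, together with prior weights, before seeing any data. The total prior weight may be infinite. The data only decide which finite part of $\cF$, called the \emph{pool}, is in use.

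\begin{tcolorbox}
\textbf{Stable pools (informal).} Every sequence $S$ of at most $T$ examples has a finite pool with the following properties.
\begin{enumerate}
\item Each member is within $1/T$, at every point, of a mixture of hypotheses from $\cH$.
\item Some member does at least as well on $S$ as the best hypothesis in $\cH$.
\item When one example is added or changed, the members that enter or leave the pool carry a negligible share of the exponential weights.
\end{enumerate}
\end{tcolorbox}

A candidate is a classifier whose restriction to any $\operatorname{poly}(T)$ points is realizable. The minimax and $\epsilon$-net argument of \cite{CM} then gives the first property. The \emph{rank} of a candidate is, roughly, the dimension that survives every such restriction. We form the pool from high rank to low rank, and skip a candidate if the pool already has a related one of higher rank that makes no more mistakes. This gives the second property.

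For the third, we use the dichotomy between mixing and splitting a second time. A large set of candidates of equal rank can be split only a few times, so it contains a large subset that is nearly unanimous at every point. The majority vote of this subset has higher rank. Since the agreement is pointwise, the vote inherits the loss of the subset \emph{whatever the labels are}. Hence the pool cannot contain many candidates of equal rank and loss. More precisely, a candidate is related to only $T^{O(\Delta)}$ pool members whose rank is lower by $\Delta$. A prior that grows by a factor $\operatorname{poly}(T/\delta)$ per unit of rank makes all of these negligible beside it, as long as their loss is no smaller.

Thus the pools behave like a fixed set of $(T/\delta)^{O(d)}$ experts, and we can run the private algorithms for experts on them.

\subsection{Lower bound}

We give each of $2^d$ experts a hidden advantage between $0$ and $\alpha$, with large advantages exponentially rare. Once the learner publishes an expert, the adversary makes that expert err in all later rounds. To have small regret, the learner must therefore name many different experts of large advantage. A fingerprinting argument, in the style of the lower bound for private selection in \cite{SU}, shows that this violates privacy when $\alpha$ is a small multiple of $d/(\eps\sqrt T)$.

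\section{Basic preliminaries}

\subsection{The Littlestone dimension}

Consider a perfect binary tree with a point of $\cX$ at each internal vertex, whose two outgoing edges are labeled $0$ and $1$. A class $V\subset\{0,1\}^\cX$ \emph{shatters} the tree if the labeled points along each branch agree with some member of $V$. The largest depth of a shattered tree is $\LD(V)$, with $\LD(\emptyset)=-1$. We use three standard facts.
\begin{itemize}
\item The VC dimension of $V$ is at most $\LD(V)$.
\item If $|V|\ge2$ then $\LD(V)\ge1$.
\item If both $\{h\in V:h(x)=0\}$ and $\{h\in V:h(x)=1\}$ have dimension at least $j\ge0$, then $\LD(V)\ge j+1$.
\end{itemize}
For $f:\cX\to\{0,1\}$ and $A\subset\cX$, write $\cH[f,A]:=\{h\in\cH:h|_A=f|_A\}$. For a sequence $S$ of labeled examples, $\err_S(f)$ is the number of them that $f$ misclassifies.

\subsection{Private online learning}

A proper learner draws $h_t\in\cH$ from a finitely supported distribution that depends on its internal state and on the first $t-1$ examples. An \emph{adaptive adversary} specifies $(x_t,y_t)$ as a function of $h_1,\ldots,h_{t-1}$. It is \emph{oblivious} if these functions are constant. Writing $S_t$ for the first $t$ examples, the regret is
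\[
\E\left[\sum_{t=1}^T1[h_t(x_t)\ne y_t]-\min_{h\in\cH}\err_{S_T}(h)\right].
\]

Distributions $P,Q$ are \emph{$(a,b)$-close} if $P(E)\le e^aQ(E)+b$ and $Q(E)\le e^aP(E)+b$ for all events $E$. Two adversaries are \emph{neighbors} if, on every fixed output sequence, the example sequences that they produce differ in at most one position. A learner is \emph{$(\eps,\delta)$-private} against a family of adversaries if any two neighbors in the family induce $(\eps,\delta)$-close distributions of $(h_1,\ldots,h_T)$. For oblivious adversaries this is ordinary differential privacy; for adaptive ones see \cite{JRSS}. In each of our statements, privacy and regret refer to the same family.

\section{The upper bounds}\label{sec:upper}

\begin{theorem}\label{thm:upper}
If $\LD(\cH)=d$, then $\cH$ has $(\eps,\delta)$-private proper learners with regret
\begin{enumerate}
\item[(a)] $O(d\sqrt T\ell^{3/2}/\eps)$ against adaptive adversaries;
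\item[(b)] $O(\sqrt{dT\ell}+dT^{1/3}\ell^{4/3}/\eps)$ against oblivious adversaries.
\end{enumerate}
\end{theorem}

\subsection{Preliminaries for the proof}

We need three known results. In the first two, all distributions have finite support.

\begin{theorem}[Minimax theorem \cite{HLM}]\label{thm:minimax}
If $B\subset\{0,1\}^\cX$ is nonempty and $\LD(B)<\infty$, then
\[
\inf_{P}\sup_{x\in\cX}\Pr_{b\sim P}[b(x)=1]=\sup_{Q}\inf_{b\in B}\Pr_{x\sim Q}[b(x)=1],
\]
where $P$ ranges over distributions on $B$, and $Q$ over distributions on $\cX$.
\end{theorem}

\begin{theorem}[$\epsilon$-nets \cite{HW}]\label{thm:net}
Let $B$ have VC dimension at most $d$, and let $0<\xi\le1/2$. If $\Pr_{x\sim Q}[b(x)=1]\ge\xi$ for all $b\in B$, then there is a set of $O((d/\xi)\log(d/\xi))$ points on which no $b\in B$ vanishes identically.
\end{theorem}

\begin{theorem}[Composition \cite{DRV,DR}]\label{thm:comp}
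Consider two random sequences of length $R$. Suppose that after each common history, the conditional distributions of their next entries are $(a,b)$-close, where $a\le\eps/(3\sqrt{R\ln(2/\delta)})$. Then the two sequences have $(\eps,Rb+\delta/2)$-close distributions. Also, an $(a_1,b_1)$-close step followed by an $(a_2,b_2)$-close step is $(a_1+a_2,b_1+b_2)$-close.
\end{theorem}

\subsection{Proof of the upper bounds}

A learner that always outputs the same hypothesis is private and has regret at most $T$. We may therefore assume $T\ge\max\{d,\ell\}$.

The first lemma is the minimax and net argument of \cite{CM}, stated for an arbitrary classifier $f$.

\begin{lemma}\label{lem:mixture}
There is a universal integer $C_1\ge1$ such that the following holds. If $\cH[f,A]\ne\emptyset$ whenever $|A|\le C_1T^3$, then there is a finitely supported distribution $P_f$ on $\cH$ with
\[
\Pr_{h\sim P_f}[h(x)\ne f(x)]\le1/T\qquad\text{for all }x\in\cX.
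\]
\end{lemma}

\begin{proof}
The class $B=\{h\oplus f:h\in\cH\}$ has Littlestone dimension $d$. If $P_f$ does not exist, Theorem~\ref{thm:minimax} gives a distribution $Q$ with $\Pr_{x\sim Q}[h(x)\ne f(x)]\ge1/(2T)$ for all $h\in\cH$. Theorem~\ref{thm:net} then gives a set $A$ of size $O(dT\log(dT))=O(T^3)$ with $\cH[f,A]=\emptyset$.
\end{proof}

Fix the parameters
\[
k:=C_1T^3+d+1,\qquad M:=2k,\qquad\gamma:=\frac{\delta}{100T^3},\qquad\Lambda:=\frac{12(T+1)M}{\gamma}.
\]
Note that $M>T$ and $\ln\Lambda=O(\ell)$.

\begin{definition}[Rank]
For $0\le j\le d+1$, let $\cF_j$ consist of all $f:\cX\to\{0,1\}$ such that
\[
\LD(\cH[f,A])\ge j\qquad\text{whenever }|A|\le k-j.
\]
Let $\cF:=\bigcup_j\cF_j$, and for $f\in\cF$ let $\rk(f):=\max\{j:f\in\cF_j\}$.
\end{definition}

We have $\cH\subset\cF_0$ and $\cF_{d+1}=\emptyset$. Every $f\in\cF$ satisfies the hypothesis of Lemma~\ref{lem:mixture}, and we fix a distribution $P_f$ for it. If $\rk(f)=j$, then $f\notin\cF_{j+1}$, so we may also fix a set $A_f$ with
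\begin{equation}\label{eq:witness}
|A_f|\le k-j-1\qquad\text{and}\qquad\LD(\cH[f,A_f])\le j.
\end{equation}
None of these choices depends on the data.

\begin{lemma}\label{lem:strata}
The functions of rank $i$ form a class of Littlestone dimension at most $d-i$. If $\rk(f)=j>i$, then those among them that agree with $f$ on $A_f$ form a class of dimension at most $j-i$.
\end{lemma}

\begin{proof}
Suppose that the second class shatters a tree of depth $j-i+1$. Fix a branch, and a member $g$ of the class that realizes it. Let $A$ consist of $A_f$ and the points on the branch. By \eqref{eq:witness}, $|A|\le k-i$, so $\cH[g,A]$ shatters a tree of depth $i$. All members of $\cH[g,A]$ lie in $\cH[f,A_f]$ and realize the branch. Attaching such a tree at the end of each branch gives $\LD(\cH[f,A_f])\ge j+1$, contrary to \eqref{eq:witness}.

The first claim follows from the same argument, with $\emptyset$ in place of $A_f$ and $d$ in place of $j$.
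\end{proof}

Next we apply the dichotomy to uniform mixtures. In this form the splitting step goes back to the good sets of Malliaris and Shelah \cite{MS}.

\begin{lemma}\label{lem:center}
Let $G$ be a set of functions of rank $i$, with $\LD(G)\le m$ and $|G|\ge2M^m$. Then there are a finite nonempty $G'\subset G$ and a function $c\in\cF$ with $\rk(c)>i$, such that at every $x\in\cX$ less than a $1/M$ fraction of $G'$ disagrees with $c$.
\end{lemma}

\begin{proof}
Start with a subset of $G$ of size $2M^m$. While there is a point at which each label is taken by at least a $1/M$ fraction of the current set, split the set at that point and keep a side of strictly smaller dimension. After $s$ steps the set has size at least $2M^{m-s}$ and dimension at most $m-s$. A set with two elements has positive dimension, so the process stops with $s<m$. Let $G'$ be the final set and $c$ its majority vote. Then $|G'|\ge2M$, and the claim on disagreements holds.

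It remains to show that $c\in\cF_{i+1}$. Let $|A|\le k-i-1$. At most a $k/M=1/2$ fraction of $G'$ disagrees with $c$ somewhere on $A$. Hence two distinct functions $g,g'\in G'$ agree with $c$ on $A$. Choose $x$ with $g(x)\ne g'(x)$. Since $g,g'\in\cF_i$, the classes $\cH[g,A\cup\{x\}]$ and $\cH[g',A\cup\{x\}]$ have dimension at least $i$. Both lie in $\cH[c,A]$, and they give opposite labels to $x$. Therefore $\LD(\cH[c,A])\ge i+1$.
\end{proof}

\begin{definition}[Pool]
Let $S$ be a sequence of at most $T$ examples, and let $f,g\in\cF$. Say that $f$ \emph{covers} $g$ on $S$ if
\[
\rk(f)>\rk(g),\qquad g|_{A_f}=f|_{A_f},\qquad\err_S(f)\le\err_S(g).
\]
Define $\Pool(S)\subset\cF$ by downward induction on rank: $g\in\Pool(S)$ if and only if no member of $\Pool(S)$ covers $g$ on $S$.
\end{definition}

\begin{lemma}\label{lem:count}
If all members of $G\subset\Pool(S)$ have the same rank and $\LD(G)\le m$, then $|G|<2(T+1)M^m$.
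\end{lemma}

\begin{proof}
Let $i$ be the common rank, and suppose that the bound fails. Then at least $2M^m$ members of $G$ make the same number $u$ of mistakes on $S$. Apply Lemma~\ref{lem:center} to them, obtaining $G'$ and $c$. Averaging over $G'$ gives $\err_S(c)\le u+T/M<u+1$, so $\err_S(c)\le u$.

Some $f\in\Pool(S)$ either equals $c$ or covers $c$ on $S$. In both cases $\rk(f)>i$, $\err_S(f)\le u$, and $c$ agrees with $f$ on $A_f$. As $|A_f|\le k=M/2$, some $g\in G'$ agrees with $c$ on $A_f$. Then $f$ covers $g$ on $S$, which contradicts $g\in\Pool(S)$.
\end{proof}

By Lemmas~\ref{lem:strata} and~\ref{lem:count}, every pool is finite. It is nonempty, because each $h\in\cH$ either belongs to it or is covered by one of its members. For a learning rate $\eta\in[1/T,1]$, define
\[
w_S(f):=\Lambda^{\rk(f)}e^{-\eta\err_S(f)}\quad(f\in\cF),\qquad Z_S:=w_S(\Pool(S)),
\]
where the weight of a set is the sum of the weights of its members. Let $p_S$ be the distribution $w_S/Z_S$ on $\Pool(S)$.

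\begin{lemma}[Stability]\label{lem:stable}
Let $S,S'$ be sequences of at most $T$ examples that differ by adding, removing or replacing one example. Then
\begin{equation}\label{eq:stable}
w_S\bigl(\Pool(S)\setminus\Pool(S')\bigr)\le\gamma Z_{S'},
\end{equation}
and $p_S,p_{S'}$ are $(3\eta,4\gamma)$-close.
\end{lemma}

\begin{proof}
Charge each $g\in\Pool(S)\setminus\Pool(S')$ to some $f\in\Pool(S')$ that covers it on $S'$. With $\Delta:=\rk(f)-\rk(g)\ge1$, we have
\[
w_S(g)\le e\,w_{S'}(g)\le e\,\Lambda^{-\Delta}w_{S'}(f).
\]
For fixed $f$ and $\Delta$, the functions so charged form a class of dimension at most $\Delta$, by Lemma~\ref{lem:strata}. They all lie in $\Pool(S)$, so by Lemma~\ref{lem:count} there are fewer than $2(T+1)M^\Delta$ of them. The left side of \eqref{eq:stable} is therefore at most
\[
2e(T+1)Z_{S'}\sum_{\Delta\ge1}(M/\Lambda)^\Delta\le\frac{4e(T+1)M}{\Lambda}Z_{S'}\le\gamma Z_{S'}.
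\]

Exchanging $S$ and $S'$ in \eqref{eq:stable} gives $Z_{S'}\le(e^\eta+\gamma)Z_S$. So for every $E\subset\cF$,
\[
p_S(E)\le\frac{Z_{S'}}{Z_S}\bigl(e^\eta p_{S'}(E)+\gamma\bigr)\le e^{3\eta}p_{S'}(E)+4\gamma.
\]
Here we used $e^\eta+\gamma\le\min\{e^{2\eta},4\}$, which follows from $\gamma\le\eta\le1$. The reverse inequality is symmetric.
\end{proof}

For a stream with prefixes $S_0,\ldots,S_T$, abbreviate $\Pool(S_t),w_{S_t},Z_{S_t},p_{S_t}$ to $\Pool_t,w_t,Z_t,p_t$. Write $m_t(f):=1[f(x_t)\ne y_t]$.

\begin{lemma}\label{lem:regret}
For every stream and every $h\in\cH$,
\[
\sum_{t=1}^T\E_{f\sim p_{t-1}}[m_t(f)]-\err_{S_T}(h)\le\frac{(d+1)\ln\Lambda}{\eta}+\frac{\eta T}{2}+1.
\]
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:strata} and~\ref{lem:count} give
\[
Z_0\le\sum_{i=0}^d2(T+1)M^{d-i}\Lambda^i\le4(T+1)\Lambda^d\le\Lambda^{d+1}.
\]
Some member of $\Pool_T$ equals or covers $h$, so $Z_T\ge e^{-\eta\err_{S_T}(h)}$. By \eqref{eq:stable},
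\begin{equation}\label{eq:step}
\frac{Z_t}{Z_{t-1}}\le\E_{f\sim p_{t-1}}\bigl[e^{-\eta m_t(f)}\bigr]+\gamma
\le\exp\left(-\eta\,\E_{f\sim p_{t-1}}[m_t(f)]+\frac{\eta^2}2+\gamma\right).
\end{equation}
Multiply over $t$, take logarithms, and use $\gamma T/\eta\le1$.
\end{proof}

The learner is given in Figure~\ref{fig:alg}. Its oblivious mode uses the shrinking dartboard rule of \cite{GVW}, with the forced redraws of \cite{AFKT}. In either mode, if the stated $\eta$ is below $1/T$, then the claimed regret bound is $\Omega(d\ell/\eta)=\Omega(T)$ and there is nothing to prove. We thus assume $\eta\ge1/T$.

\begin{figure}[t]
\begin{tcolorbox}
\begin{center}$\PH$\end{center}
\textbf{Adaptive mode:} $\eta:=\eps/(9\sqrt{T\ell})$.

\textbf{Oblivious mode:} $\rho:=(T\ell)^{-1/3}$, $R:=\lceil12\rho T\rceil$, and $\eta:=\min\{\eps\rho/70,\sqrt{d\ell/T}\}$.

\textbf{Initialize:} Draw $f_1\sim p_0$.

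\textbf{for $t=1,\ldots,T$:}
\begin{enumerate}
\item Publish $h_t\sim P_{f_t}$, and receive $(x_t,y_t)$.
\item In the adaptive mode, draw a fresh $f_{t+1}\sim p_t$.
\item In the oblivious mode, keep $f_{t+1}:=f_t$ if $R$ redraws have already occurred. Otherwise keep $f_t$ with probability $(1-\rho)e^{-\eta m_t(f_t)}$, and with the remaining probability \emph{redraw} $f_{t+1}\sim p_t$.
\end{enumerate}
\end{tcolorbox}
\caption{The private proper learner}
\label{fig:alg}
\end{figure}

The learner is proper because each $P_f$ is supported on $\cH$. By Lemma~\ref{lem:mixture}, publishing $h_t$ in place of $f_t$ adds at most $1$ to the total expected loss.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Given the earlier outputs, the example of round $t$ is fixed and $f_t$ has distribution $p_{t-1}$. Lemma~\ref{lem:regret} holds for every stream, so the regret is $O(d\ell/\eta+\eta T)=O(d\sqrt T\ell^{3/2}/\eps)$.

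Now fix two neighboring adversaries and a history of outputs. The two example prefixes differ in at most one position. By Lemma~\ref{lem:stable}, the two distributions of the next output are $(3\eta,4\gamma)$-close. Theorem~\ref{thm:comp} gives $(\eps,\delta)$-privacy, since $3\eta\le\eps/(3\sqrt{T\ln(2/\delta)})$ and $4\gamma T\le\delta/2$.
\end{proof}

For the oblivious mode, we must check that lazy redrawing tracks $p_t$ even though the pool changes.

\begin{lemma}\label{lem:lazy}
Run the oblivious mode on a fixed stream, without the cap $R$ on redraws. Then the distribution of $f_{t+1}$ is within $3\gamma t$ of $p_t$ in total variation.
\end{lemma}

\begin{proof}
The step from $f_t$ to $f_{t+1}$ is a Markov kernel, and so does not increase total variation distance. It suffices to show that it maps $p_{t-1}$ to within $3\gamma$ of $p_t$.

The image of $p_{t-1}$ is $a+(1-\|a\|_1)p_t$, where $a$ is the measure $(1-\rho)w_t/Z_{t-1}$ restricted to $\Pool_{t-1}$. The same measure restricted to $\Pool_t$ is $\kappa p_t$ for a scalar $\kappa$. Apply \eqref{eq:stable} in both directions, and use $w_t\le w_{t-1}$ and the bound $Z_t\le2Z_{t-1}$ from \eqref{eq:step}. This gives
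\[
\|a-\kappa p_t\|_1\le\frac{\gamma Z_{t-1}+\gamma Z_t}{Z_{t-1}}\le3\gamma.
\]
The image differs from $p_t$ by $(a-\kappa p_t)+(\kappa-\|a\|_1)p_t$. This has $\ell_1$ norm at most $6\gamma$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Since $T\ge\ell$, we have $\rho T\ge T^{1/3}$, and hence $\log_2T\le R\le13\rho T$.

\emph{Regret.} Given the past, each round has a redraw with probability at most $\rho+\eta\le2\rho$. As $R\ge6\cdot2\rho T$, the Chernoff bound shows that the cap is reached with probability at most $2^{-R}\le1/T$. The cap therefore adds at most $1$ to the expected loss. By Lemma~\ref{lem:lazy}, the expected total loss of $f_1,\ldots,f_T$ without the cap exceeds the sum in Lemma~\ref{lem:regret} by at most $3\gamma T^2\le1$. So the regret is
\[
O\left(\frac{d\ell}{\eta}+\eta T\right)=O\left(\sqrt{dT\ell}+\frac{d\ell}{\eps\rho}\right),
\]
which is the stated bound.

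\emph{Privacy.} We show that the record of all $f_t$ and all decisions to keep or redraw is private. The published sequence is a post-processing of this record. Let two streams differ only in round $\tau$. Until the decision in round $\tau$, the records have the same distribution. If the cap has been reached, that decision is forced. Otherwise its probability of a redraw lies in $[\rho,\rho+\eta]$ on both streams, and the two probabilities of keeping are within a factor $e^\eta$. Hence this decision is $(\eta/\rho,0)$-close, and $\eta/\rho\le\eps/2$.

Divide the rest of the record into $R$ blocks, some possibly empty, each ending with the next redrawn function or with the end of the stream. Whatever follows the last permitted redraw is determined. Given the history, the decisions within a block have the same distribution on both streams, because they do not involve example $\tau$. Given these decisions, the redrawn function has $(3\eta,4\gamma)$-close distributions, by Lemma~\ref{lem:stable}. So each block is $(3\eta,4\gamma)$-close.

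We have $R\ell\le13/\rho^2$, so $3\eta\le(\eps/2)/(3\sqrt{R\ell})$. Also $4\gamma R\le\delta/2$. By Theorem~\ref{thm:comp} the blocks together are $(\eps/2,\delta)$-close, and the whole records are $(\eps,\delta)$-close.
\end{proof}

\section{The lower bound}\label{sec:lower}

Let $N=2^d$ and $\cX=\{0,1\}^N$, and let $\cH_d$ consist of the $N$ coordinate functions $x\mapsto x(i)$. We identify a hypothesis with its index $i$. Any set of hypotheses can be split arbitrarily by a single point, so $\LD(\cH_d)=\log_2N=d$.

\begin{theorem}\label{thm:lower}
There is a constant $C$ such that the following holds whenever $d\ge C\log T$ and $\delta\le\eps/\sqrt T$. Every proper learner for $\cH_d$ that is $(\eps,\delta)$-private against adaptive adversaries has regret at least $\alpha T/10$ against one of them, where
\[
\alpha:=\min\left\{\frac12,\frac{d}{180\,\eps\sqrt T}\right\}.
\]
\end{theorem}

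We first describe a random adversary. Let $\beta:=\ln N/(2\alpha)$, and draw $\theta_1,\ldots,\theta_N$ independently from the density $\pi(\theta)\propto e^{-\beta\theta}$ on $[0,\alpha]$. Given these, draw independent signs $g_{t,i}\in\{-1,1\}$ with mean $\theta_i$, for $t\in[T]$ and $i\in[N]$. The adversary determined by the matrix $g$ plays $y_t=0$ and
\[
x_t(i):=\begin{cases}1&\text{if $i$ was published before round $t$,}\\(1-g_{t,i})/2&\text{otherwise.}\end{cases}
\]
The loss of hypothesis $i$ in round $t$ is then $x_t(i)$. Matrices that differ in one row give neighboring adversaries. Let $I$ be the set of published indices, so that $|I|\le T$, and put $\Gamma:=\E\sum_{i\in I}\theta_i$.

\begin{lemma}\label{lem:finger}
If $d\ge30$, then $\Gamma\le\alpha T/5$.
\end{lemma}

\begin{proof}
For $J\subset[N]$, define
\[
Y_t(J):=\sum_{i\in J}\theta_i\,\frac{g_{t,i}-\theta_i}{1-\theta_i^2}.
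\]
We bound $\sum_t\E Y_t(I)$ from both sides.

The function $q_i(\theta):=\Pr[i\in I\mid\theta_i=\theta]$ is a polynomial. Differentiating the likelihood $\prod_t(1+g_{t,i}\theta)/2$ gives
\[
q_i'(\theta)=\E\left[1[i\in I]\sum_{t=1}^T\frac{g_{t,i}-\theta}{1-\theta^2}\;\middle|\;\theta_i=\theta\right].
\]
Now integrate by parts. The boundary term vanishes at $0$ and is nonnegative at $\alpha$, so
\begin{equation}\label{eq:corr}
\sum_t\E Y_t(I)=\sum_i\int_0^\alpha\theta\pi(\theta)q_i'(\theta)\,d\theta
\ge\sum_i\int_0^\alpha(\beta\theta-1)\pi(\theta)q_i(\theta)\,d\theta\ge\beta\Gamma-T.
\end{equation}

For the other direction, fix $t$. Let $I'$ be the published set in a run in which row $t$ of $g$ is replaced by a copy that is independent given $(\theta_i)_i$. We still evaluate $Y_t$ using the original row. Given $(\theta_i)_i$, the set $I'$ is independent of that row. Thus
\[
\E Y_t(I')=0\qquad\text{and}\qquad\E Y_t(I')^2\le\frac{\alpha^2T}{1-\alpha^2}\le\frac43\alpha^2T.
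\]
Given $(\theta_i)_i$ and both matrices, $I$ and $I'$ have $(\eps,\delta)$-close distributions. Moreover $|Y_t(J)|\le2\alpha T$ whenever $|J|\le T$. Applying closeness to the positive and negative parts of $Y_t$, and then averaging, gives
\[
\E Y_t(I)\le\E Y_t(I')+(e^\eps-1)\E|Y_t(I')|+4\delta\alpha T\le6\eps\alpha\sqrt T.
\]
The last step uses $(e^\eps-1)\sqrt{4/3}\le2\eps$ and $\delta\le\eps/\sqrt T$. Combining this with \eqref{eq:corr},
\[
\Gamma\le\frac T\beta\bigl(1+6\eps\alpha\sqrt T\bigr)\le\frac{3\alpha T}{d}\left(1+\frac d{30}\right)\le\frac{\alpha T}5.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $\alpha\ge1/(180\sqrt T)$, we can choose $C$ so that
\begin{equation}\label{eq:large}
d\ge30\qquad\text{and}\qquad\alpha\sqrt N/4\ge\max\{2T,100/\alpha\}.
\end{equation}

Consider first the learner. Given $(\theta_i)_i$, the index published in round $t$ is independent of row $t$ of $g$. A new index $i$ thus has expected loss $(1-\theta_i)/2$, while a repeated index has loss $1$. By Lemma~\ref{lem:finger}, the expected total loss is at least
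\[
\frac T2-\frac\Gamma2\ge\frac T2-\frac{\alpha T}{10}.
\]

Next consider the best hypothesis. Call $i$ \emph{strong} if $\sum_tg_{t,i}\ge\alpha T/2$. We have
\[
\Pr[\theta_i\ge3\alpha/4]\ge N^{-3/8}-N^{-1/2}\ge N^{-1/2}.
\]
Given $\theta_i\ge3\alpha/4$, the average of the $g_{t,i}$ is at most $1$ and has mean at least $3\alpha/4$. So $i$ is then strong with probability at least $\alpha/4$. The number of strong indices is therefore binomial, with mean $\mu\ge\alpha\sqrt N/4$. By \eqref{eq:large} and Chebyshev's inequality, it exceeds $T$ except with probability at most $4/\mu\le\alpha/25$.

When it exceeds $T$, some strong index is never published, and its total loss is at most $T/2-\alpha T/4$. The expected loss of the best hypothesis is thus at most
\[
\frac T2-\frac{\alpha T}4+\frac{\alpha T}{25}\le\frac T2-\frac{\alpha T}5.
\]
Hence the regret, averaged over $g$, is at least $\alpha T/10$. Some fixed $g$ attains this bound.
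\end{proof}

\end{document}
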